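# Robust Reduced-Rank Regression Can Require Nearly Cubic Communication, in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

With pooled Gaussian data, a $d\times d$ coefficient matrix of rank $r$ can be estimated with Frobenius error $O(\sigma(\sqrt{rd/N}+\epsilon))$ when a small fraction $\epsilon$ of the $N$ response vectors is corrupted. The distributed method D4R sends only $O(d^2)$ numbers per machine, but its contamination term is $\sigma\epsilon d$. We prove that a polynomial loss is unavoidable when the rank is large and the sample size is close to $rd$. For each fixed $0<\gamma<1/5$, we give problems with $r\approx d^{1-\gamma}$ that satisfy the assumptions of D4R and have pooled error $\sigma d^{-\Omega(\gamma)}$. On these problems, every protocol that sends at most $d^{3-3\gamma}$ bits has worst-case error $\sigma d^{\Omega(\gamma)}$, whatever its number of rounds and its computing power. At the bandwidth of D4R, consistent estimation then needs $d^{1-4\gamma-o(1)}$ rounds.

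## 1 Introduction

A large multivariate regression may have a low-rank signal, contain outliers, and be stored on several machines. Each feature has a well-understood remedy. This paper shows that the remedies cannot always be combined. We work in the mean-shift model of She & Chen (2017),

$$Y=XB^*+\sqrt N\,C^*+\mathcal E,\qquad \operatorname{rank}(B^*)\le r,\tag{1}$$

where $X\in\mathbb R^{N\times p}$, $Y\in\mathbb R^{N\times q}$, and at most $\epsilon N$ rows of $C^*$ are nonzero. Each of $m$ machines holds $n=N/m$ rows.

For this model, D4R (Anonymous, 2026) exchanges $p\times q$ matrices for a constant number of rounds. Under sub-Gaussian assumptions and a sample size of order $mp+r(p+q)+\epsilon N\log N$ or more, its Frobenius error is of order

$$\sigma\Big(\sqrt{r(p+q)/N}+\epsilon\,(q+\log N)\Big).\tag{2}$$

With pooled Gaussian data, regression depth replaces the second term by $\sigma\epsilon$ (Gao, 2020). It is natural to hope that a better outlier filter, or a few more rounds, would remove the dimension from (2) in the distributed setting too.

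We show that this is impossible. Our **contributions**, for Gaussian data with $p=q=d$, are as follows.

1. We prove a lower bound for arbitrary interactive protocols with $L$ bits in total. Let $\Lambda=\min\{m,r,d/r,r^2d/L\}$. If $n\ge d$, $N\ge rd$, and $N/(rd)$, $1/\epsilon$ and $\log d$ are at most a small power of $\Lambda$, then the error is at least $\sigma\Lambda^{\Omega(1)}$ (Theorem 4).
2. For $r\approx d^{1-\gamma}$, we deduce that the communication needed for consistency lies between $d^{3-3\gamma}$ and $d^3$ bits on a sequence of problems covered by the theory of D4R (Corollary 5). Thus $q$ in (2) cannot be replaced by $q^{o(1)}$, even with polynomially many rounds, up to $d^{1-4\gamma-o(1)}$.
3. We give a proof method that applies although each machine may send many raw observations, and that loses nothing from one round to the next.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the $\ell_4$ norm of the singular values. The trace inner product is $\langle\cdot,\cdot\rangle$. In any dimension, $\mu$ is the standard Gaussian measure and $\varphi$ is its density. The letters $c,C$ denote positive absolute constants.

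## 2 Related Work

**Robust Low-rank Regression.** She & Chen (2017) studied (1) with pooled data. Gao (2020) obtained the minimax rate for reduced-rank regression under Huber contamination. Distributed methods include Chen et al. (2022) without outliers and Liu et al. (2026) for a scalar response. Diakonikolas et al. (2026) prove computational barriers for a corrupted scalar response. Our hard instance uses outliers to cancel a first moment, as in the statistical query bounds of Diakonikolas et al. (2017).

**Communication and Memory Lower Bounds.** Classical bounds concern mean estimation and linear regression (Zhang et al., 2013; Braverman et al., 2016). The closest results treat hidden structure: correlations (Dagan & Shamir, 2018), tensor PCA and non-Gaussian components (Dudeja & Hsu, 2024), and planted submatrices (Garg et al., 2026). The non-Gaussian component bound of Dudeja and Hsu needs a signal that vanishes with the dimension. Pensia et al. (2026) remove this restriction for single-pass algorithms when at least three moments match, and obtain memory bounds that are at most quadratic in the dimension. Kacham & Woodruff (2023) prove nearly logarithmic round bounds for low-rank recovery from linear measurements.

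Our instance has a strong signal and matches only the first moment, and our bound is nearly cubic with unlimited interaction. We know of no earlier lower bound for (1) that rules out the pooled rate at the communication cost of D4R.

**Borrowed Tools.** Fisher information of a transcript was used by Barnes et al. (2020). Stopping when the truth becomes too likely is an idea of Raz (2017). We also use Gaussian pinning (Eldan, 2020; El Alaoui & Montanari, 2022) and the martingale inequality of Pisier & Xu (1997).

## 3 Framework

**Protocols.** In an *$L$-bit protocol*, the machines write at most $L$ bits on a public board. The bits written so far determine who writes next. Randomness and local computation are unrestricted. The estimate $\hat B$ is a function of the board, the randomness and the data of machine 1. Our lower bound holds even if all of $X$ is public.

**The hard instance.** Let $Q=O_1\operatorname{diag}(I_r,0)O_2$, where $O_1,O_2$ are independent Haar orthogonal $d\times d$ matrices. Put $b=Q/\sqrt r$ and $B^*=\alpha b$, so that $\|B^*\|_F=\alpha$.

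For $\omega\sim N(0,1)$, choose $t_0$ with $\mathbb P(\omega>t_0)=\epsilon/2$. Let $\chi$ be a smooth function that rises from $0$ at $t_0$ to $1$ at $t_0+\epsilon/2$, is constant elsewhere, and has $0\le\chi'\le4/\epsilon$. Then $\mathbb E\chi(\omega)\ge\epsilon/4$. The function $\psi=\alpha(1-\chi/\mathbb E\chi(\omega))$ satisfies

$$\mathbb E\psi(\omega)=0,\qquad \psi=\alpha\text{ on }(-\infty,t_0],\qquad |\psi|,|\psi'|\le\delta:=16\alpha/\epsilon^2.\tag{3}$$

Draw independent standard Gaussian *labels* $\omega_1,\dots,\omega_N$, and set

$$z_i=\psi(\omega_i),\qquad Z=\operatorname{diag}(z_i),\qquad Y=ZXb+\mathcal E.\tag{4}$$

This is (1) with $\sqrt NC^*=(Z-\alpha I)Xb$. Each row is an outlier with probability at most $\epsilon/2$, independently of the design and the noise.

**Why it is hard.** Since $\mathbb Ez_i=0$, the statistic $X^\top Y$ has mean zero. The machines must learn the labels to learn $b$, and must learn $b$ to learn the labels. Suppose no machine has more than $\eta$ nats per row about its labels. Up to lower-order factors, we show three things.

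- The gradient in $b$ of the log-likelihood of the board is small, and is spread over many singular directions.
- Both singular subspaces of $b$ are unknown, so such a gradient leaves the squared norm of the posterior mean at most $\eta^{3/2}$.
- A machine then has only $\eta^{3/2}$ nats per row about its labels.

Since $\eta^{3/2}\ll\eta$, the level $\eta$ is unlikely ever to be reached.

## 4 Theoretical Analysis

**Assumption 1.** *We have $p=q=d$. The entries of $X$ are $N(0,1)$, those of $\mathcal E$ are $N(0,\sigma^2)$ with $\sigma$ known, and all are independent.*

**Assumption 2.** *We have $n\ge d$, $N\ge rd$ and $0<\epsilon\le1/2$. Each machine has at most $\epsilon n$ corrupted rows.*

A lower bound under these assumptions also applies to the larger sub-Gaussian model of D4R. We first record the pooled benchmark, which is essentially due to Gao (2020).

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and $\sqrt{rd/N}+\epsilon$ is below a small absolute constant. There is a pooled estimator such that, with probability at least $0.95$,*

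$$\|\hat B-B^*\|_F\le C\sigma\big(\sqrt{rd/N}+\epsilon\big).$$

*If $\|B^*\|_F\le\sigma d$, a protocol with $O(Nd\log N)$ bits attains this bound with probability at least $0.9$.*

The main result shows what happens with less communication.

**Theorem 4.** *There is an absolute constant $c\in(0,1)$ with the following property. Consider model (1) under Assumptions 1 and 2, and suppose that*

$$\max\Big\{\log d,\ \frac1\epsilon,\ \frac N{rd}\Big\}\le\Lambda^c,\qquad\text{where}\quad\Lambda=\min\Big\{m,\ r,\ \frac dr,\ \frac{r^2d}L\Big\}.$$

*For every $L$-bit protocol, there are a matrix $B^*$ of rank $r$ with $\|B^*\|_F=\sigma\Lambda^c$ and a random contamination obeying Assumption 2 such that, with probability at least $0.9$,*

$$\|\hat B-B^*\|_F\ge0.9\,\sigma\Lambda^c.$$

The protocol therefore does little better than reporting zero. The theorem imposes no limit on rounds. It exceeds the cost of one round of D4R when $r$ is polynomially larger than $\sqrt{md}$.

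**Corollary 5.** *Fix $0<\gamma<1/5$ and let $a=c\gamma/2$. Under Assumptions 1 and 2, take*

$$r=\lceil d^{1-\gamma}\rceil,\quad m=\lceil d^\gamma\rceil,\quad n=\lceil rd^{1+a}/m\rceil,\quad\epsilon=d^{-a},\quad\|B^*\|_F\le\sigma d.$$

*For all large $d$, the following hold.*

*(i) Some protocol with at most $d^3$ bits has error $O(\sigma d^{-a/2})$ with probability at least $0.9$.*

*(ii) Every protocol with at most $d^{3-3\gamma}$ bits has error at least $\sigma d^a$ with probability at least $0.9$ on some instance.*

*In particular, a consistent protocol that sends $d^2\operatorname{polylog}d$ bits per machine per round needs $d^{1-4\gamma-o(1)}$ rounds.*

These parameters satisfy Assumptions 1 and 2 and the hypothesis of Corollary 5 in the D4R paper. Without outliers, that paper gives the oracle rate here in a constant number of rounds. With a vanishing fraction of outliers, nearly linearly many rounds are needed when $\gamma$ is small.

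There is also a consequence for memory. An algorithm that makes $T$ passes with $s$ bits of memory yields a protocol with $mTs$ bits (Alon et al., 1999). In the setting of Corollary 5, consistency therefore requires $Ts\ge d^{3-4\gamma}/2$.

## 5 Conclusion

At large rank and nearly minimal sample size, no communication-efficient method can have a dimension-free contamination term in Frobenius norm. The exponent $c$ is small and has not been optimized, so we do not claim that the linear dependence on $q$ in (2) is necessary. Our bound reaches about $r^2d$ bits, whereas pooling costs about $rd^2$. Closing this gap, and with it the case $r\le\sqrt d$, remains open.

## A Proofs of Main Results

Sections A.1–A.5 prove Theorem 4. Rescale so that $\sigma^2=2$. Put $\Theta=\Lambda^c\ge2$ and use the instance (4) with $\alpha=\sigma\Theta$.

**Throughout the appendices, $u\lesssim v$ means $u\le\Theta^Cv$, with $C$ absolute and independent of $c$.** This absorbs constants and fixed powers of $\delta$, $\log d$ and $N/(rd)$. Since $\Lambda\ge2^{1/c}$, we may assume that $\Lambda$ and $d$ are large.

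### A.1 Setup

Define

$$M=\lfloor\Lambda^{1/14}\rfloor,\qquad\eta=M^{-1/4},\qquad\nu=2N/M.$$

Merge the machines into $M$ groups with row sets $I_k$ of size at most $\nu$, placing machine 1 in group 1. A subscript $k$ selects the rows in $I_k$. The hypotheses give

$$rd/M\le\nu\lesssim rd/M,\qquad d\le\nu M^{-13},\qquad(L+\nu)d\le\nu^2M^{-12}.\tag{A.1}$$

They also give $M,L,N\le d^3$, $1/d\le\eta^4$ and $\eta\sqrt\nu\ge\sqrt d$.

By Gaussian tail bounds and a union bound, with probability $1-O(1/d)$,

$$\|x_i\|^2\le2d,\qquad\langle x_i,x_j\rangle^2\lesssim d\ \ (i\ne j),\qquad\|X_S\|^2\lesssim d+|S|\ \ (S\subseteq[N]).\tag{A.2}$$

Fix such an $X$ and fix the randomness of the protocol. Pad the protocol to exactly $L$ bits, and let $\Pi_t$ be the first $t$ bits. Put $w_i=b^\top x_i$. Then

$$\|w_i\|^2\le2d,\qquad\sum_{i\in I_k}\|w_i\|^2\lesssim\nu,\qquad\mathbb E\|w_i\|^8\le C.\tag{A.3}$$

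The last bound holds because $r\|w_i\|^2/\|x_i\|^2$ has the $\mathrm{Beta}(r/2,(d-r)/2)$ law.

**Splitting the noise.** Write $\mathcal E=E+E'$ with independent standard Gaussian matrices, whose rows are $e_i$ and $e_i'$. Put $U=ZXb+E$, with rows $u_i$, so that $Y=U+E'$.

The inputs that produce a given value of $\Pi_t$ form a product set $\prod_kA_k$. Hence that value has conditional probability $\prod_kf_k(U_k)$, where $f_k(u)=\mathbb P(u+E_k'\in A_k)$ is smooth and positive. We ignore values of probability zero.

Let $\mathcal G_t$ be generated by $\Pi_t$, $b$, $\omega$, $E$ and the auxiliary randomness introduced below. Given $\mathcal G_t$, the matrix $E_k'$ is a Gaussian conditioned on $U_k+E_k'\in A_k$. Therefore

$$\Gamma_k(t):=\mathbb E[E_k'\mid\mathcal G_t]=\nabla\log f_k(U_k).$$

This is a function of $(U_k,\Pi_t)$. It is a martingale that starts at zero and moves only when group $k$ writes.

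A standard Gaussian vector conditioned on an event of probability $\theta$ has a mean of squared norm at most $2\log(1/\theta)$. The board has entropy at most $L$, so for every stopping time $\tau\le L$,

$$\mathbb E\|\Gamma_k(\tau)\|_F^2\le2L.\tag{A.4}$$

**A referee.** Let $\iota_k(t)$ be the logarithm of the conditional density of $\omega_k$ given $(U_k,\Pi_t)$, relative to $\mu$, evaluated at the true labels. For $t=0,\dots,L$, a referee tests the groups $k=1,\dots,M$ in turn. Using a fresh coin, each test stops the process with probability

$$p_{t,k}=\big[1+\exp\{-(\iota_k(t)-\eta\nu)/\sqrt\nu\}\big]^{-1}.$$

Let $D_k$ be the event that a test of group $k$ stops it. These events are disjoint; call their union $D$. Let $\tau$ be the time of the stop, with $\tau=L$ outside $D$. The *record* $\mathcal T$ consists of $\Pi_\tau$ and the group responsible for the stop, if any.

Given $(b,\omega,U)$, a value of the record has probability

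$$h(\omega,U)\prod_kf_k(U_k),$$

where $h$ is a product of factors $p_{t,k}$ and $1-p_{t,k}$. Inside expectations, $h$ and $f_k$ refer to the realized record. Write $\Gamma_k=\Gamma_k(\tau)$, with rows $g_i$, and $R=\nabla_U\log h$.

**Lemma A.1.**

*(a) $\mathbb E\|R\|_F^4\lesssim1$ and $\mathbb E\|\nabla_\omega\log h\|^2\lesssim d$.*

*(b) With probability $1-O(1/d)$, either $\tau=0$ or $\iota_k(\tau)\le2\eta\nu$ for all $k$.*

*(c) $\eta\nu\,\mathbb P(D)\le2\sum_k\mathbb E[1_{D_k}\iota_k(\tau)]+1$.*

*Proof.* (a) For a fixed value of $\Pi_t$, there is a measure $\pi$ on the support of $b$ such that

$$e^{\iota_k(t)}=\frac{\int\varphi(U_k-Z_kX_kb)\,\pi(db)}{\iint\varphi(U_k-Z_k'X_kb)\,\pi(db)\,\mu(d\omega_k')}.$$

The gradient of $\iota_k(t)$ in $U_k$ is a difference of two averages of matrices of the form $Z_kX_kb$. Its norm is thus $\lesssim\sqrt\nu$. The derivative in $\omega_i$ is an average of $\psi'(\omega_i)\langle w_i,u_i-z_iw_i\rangle$. By (A.3), the gradient in $\omega_k$ has squared norm $\lesssim\nu(d+\max_i\|u_i\|^2)$, and $\mathbb E\max_i\|u_i\|^2\lesssim d$.

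A passed test contributes $-p_{t,k}\nabla\iota_k(t)/\sqrt\nu$ to $\nabla\log h$. The stopping test contributes $(1-p_{t,k})\nabla\iota_k(t)/\sqrt\nu$. Given everything except the coins, the sum of $p_{t,k}$ over passed tests exceeds $s$ with probability at most $e^{-s}$. Both bounds follow.

(b) A test with $\iota_k(t)\ge3\eta\nu/2$ is passed with probability at most $e^{-\sqrt d/2}$, and all tests at time $\tau-1$ were passed. By Bayes' rule,

$$\iota_k(t)-\iota_k(t-1)\le-\log\mathbb P(\Pi_t\mid U_k,\Pi_{t-1}).$$

The right side exceeds $\eta\nu/2$ with probability at most $2e^{-\eta\nu/2}$. Take a union bound over $t$ and $k$.

(c) We always have $p_{t,k}\,(\eta\nu/2-\iota_k(t))_+\le\sqrt\nu\,e^{-\sqrt d/2}$. The sum of these bounds over all tests is at most $1/2$. ∎

**Side information.** For the analysis only, let $W_k=\sqrt{\lambda_k}\,b+\Xi$, with $\Xi$ an independent standard Gaussian matrix. Define

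$$\mathcal F_k=\sigma(\omega_k,U_k,\mathcal T,W_k),\qquad\rho_k=\|\mathbb E[b\mid\mathcal F_k]\|_F.$$

Let $\mathcal C_k$ be the conditional covariance of $b$, viewed as a vector in $\mathbb R^{d^2}$, given $\mathcal F_k$. By Lemma B.1, we can choose $\lambda_k\in[0,\nu]$ so that

$$\mathbb E\|\mathcal C_k\|_F^2\le1/\nu.\tag{A.5}$$

### A.2 Step 1: The gradient of the likelihood is small and spread out

Put

$$H_k=X_k^\top Z_k\Gamma_k,\qquad H=\sum_kH_k,\qquad\Phi(S)=\frac{\|Q^\top S\|_4^4+\|SQ^\top\|_4^4}{r^3d^4}.$$

We claim that

$$\mathbb E\,\Phi(H)\lesssim\eta^2.\tag{A.6}$$

Given $Z$, the matrix $X_k^\top Z_kE_k'$ has the law of $(X_k^\top Z_k^2X_k)^{1/2}$ times a standard $d\times d$ Gaussian matrix. The same holds for $X_k^\top Z_kE_k$. By Jensen's inequality,

$$\mathbb E\|H_k\|^8+\mathbb E\|X_k^\top Z_kE_k\|^8\lesssim(\nu d)^4.\tag{A.7}$$

To improve on this, fix $t$ and condition on $(U_k,\Pi_t)$. Consider the set

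$$\mathcal A=\big\{\omega':\|X_k^\top\operatorname{diag}(\psi(\omega'))\Gamma_k(t)\|_F^2\le4\delta^2d\,\|\Gamma_k(t)\|_F^2\big\}.$$

Because $\psi$ has mean zero, the cross terms in the squared norm have mean zero under $\mu$. Markov's inequality gives $\mu(\mathcal A)\ge1/2$.

By Gaussian concentration, the points farther than $\sqrt{6\eta\nu}$ from $\mathcal A$ have $\mu$-measure at most $e^{-3\eta\nu}$. So the probability that $\omega_k$ is such a point while $\iota_k(t)\le2\eta\nu$ is at most $e^{-\eta\nu}$.

Take a union bound over $t$ and apply Lemma A.1(b). Outside an event of probability $O(1/d)$, either $H_k=0$ or

$$\psi(\omega_k)=\psi(\omega')+3\delta\xi,\qquad\omega'\in\mathcal A,\quad\|\xi\|_\infty\le1,\quad\|\xi\|^2\le\eta\nu,$$

where $\mathcal A$ is taken at time $\tau$.

Let $\Upsilon_k$ be the supremum in Lemma B.3, and put $\bar\Upsilon=\mathbb E[\Upsilon_k\mid\mathcal G_\tau]$. By Jensen's inequality, $\bar\Upsilon$ bounds the same supremum with $\Gamma_k$ in place of $E_k'$. Outside the exceptional event, we can therefore write $H_k=H'+H''$ with

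$$\|H'\|\le3\delta\sqrt d\,\bar\Upsilon,\qquad\|H''\|_F\le3\delta\sqrt\nu\,\bar\Upsilon+2\delta\sqrt d\,\|\Gamma_k\|_F.$$

Set $H'=H''=0$ on that event. Lemma B.3, (A.4) and (A.1) give

$$\mathbb E\|H'\|^4\lesssim(\eta\nu d)^2,\qquad\mathbb E\|H''\|_F^2\lesssim\nu^2.$$

The matrix $Q^\top H_k$ has rank at most $r$. Outside the exceptional event, its $j$th singular value is at most $\|H'\|$ plus the $j$th singular value of $H''$. Separating the singular values below and above $2\|H'\|$ gives

$$\|Q^\top H_k\|_4^4\le16r\|H'\|^4+2\sqrt r\,\|H_k\|^3\|H''\|_F.$$

On the exceptional event, use the bound $r\|H_k\|^4$. Cauchy–Schwarz and (A.7) yield

$$\mathbb E\|Q^\top H_k\|_4^4\lesssim r\nu^2d^2\Big(\eta^2+\sqrt{\nu/(rd)}+d^{-1/2}\Big)\lesssim\eta^2r\nu^2d^2.$$

The matrices $Q^\top X_k^\top Z_k\Gamma_k(t\wedge\tau)$ are martingales, and at most one of them moves at each step. By Lemma B.2,

$$\mathbb E\|Q^\top H\|_4^4\lesssim M^2\eta^2r\nu^2d^2\lesssim\eta^2r^3d^4.$$

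The same argument applies to $HQ^\top$. This proves (A.6).

### A.3 Step 2: The posterior mean is smaller still

Relative to the prior, the density of $b$ given $\mathcal F_k$ is proportional to

$$\varphi(U_k-Z_kX_kb)\,\varphi(W_k-\sqrt{\lambda_k}\,b)\,\bar h(b,\omega_k,U_k),\qquad\bar h=\mathbb E_{-k}\Big[h(\omega,U)\prod_{l\ne k}f_l(U_l)\Big].\tag{A.8}$$

Here $\mathbb E_{-k}$ integrates $(\omega_l,E_l)_{l\ne k}$ under the prior, with $U_l=Z_lX_lb+E_l$. The formula is positive and continuously differentiable for all $b\in\mathbb R^{d\times d}$. Its logarithmic gradient is $\mathbb E[S_k\mid b,\mathcal F_k]$, where

$$S_k=X_k^\top Z_kE_k+\sqrt{\lambda_k}\,\Xi+\sum_{l\ne k}X_l^\top Z_l(\Gamma_l+R_l).$$

By (A.7), Lemma A.1(a) and $\|X\|^2\lesssim N\le\nu d$, we have $\mathbb E\|S_k-H\|^4\lesssim(\nu d)^2$. Since $Q$ has rank $r$, it follows that $\mathbb E\Phi(S_k-H)\lesssim M^{-2}$.

Put $\phi_k=\mathbb E[\Phi(S_k)\mid\mathcal F_k]$. Apply Lemma B.4 conditionally on $\mathcal F_k$, using the convexity of $\Phi$ and $r/d\le\eta^{1/2}$:

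$$\rho_k^2\le C\Big(\frac rd\phi_k^{1/2}+\phi_k^{3/4}\Big)\le C\big(\eta^{3/2}+\eta^{-1/2}\phi_k\big).$$

The events $D_k$ are $\mathcal F_k$-measurable and disjoint. Hence (A.6) gives

$$\sum_k\mathbb E[1_{D_k}\phi_k]\le C\,\mathbb E\Phi(H)+C\sum_k\mathbb E\Phi(S_k-H)\lesssim\eta^2.$$

Likewise $\mathbb E\phi_1\lesssim\eta^2$. We conclude that

$$\sum_k\mathbb E[1_{D_k}\rho_k^2]\lesssim\eta^{3/2},\qquad\mathbb E\rho_1^2\lesssim\eta^{3/2}.\tag{A.9}$$

### A.4 Step 3: The labels remain hidden

Fix $k$. In this step, sums run over $I_k$, and covariances and variances are conditional on $\mathcal F_k$. Put

$$a_i=\langle w_i,e_i\rangle,\qquad s_i=\mathbb E[a_i\mid\mathcal F_k],\qquad\bar w_i=\mathbb E[w_i\mid\mathcal F_k].$$

Let $p$ be the density of $\omega_k$ given $(U_k,\mathcal T,W_k)$, relative to $\mu$. Differentiating (A.8) gives

$$\partial_{\omega_i}\log p=\psi'(\omega_i)s_i+\mathbb E[\partial_{\omega_i}\log h\mid\mathcal F_k].$$

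The function $e^{\iota_k(\tau)}$ is another probability density in $\omega_k$, determined by $(U_k,\mathcal T)$. By Gibbs' inequality, the conditional mean of $\iota_k(\tau)$ is at most $\int p\log p\,d\mu$. The logarithmic Sobolev inequality (Gross, 1975) bounds this by $\frac12\int p\,\|\nabla\log p\|^2d\mu$. With Lemma A.1(a), we obtain

$$\mathbb E[1_{D_k}\iota_k(\tau)]\lesssim\mathbb E\Big[1_{D_k}\sum_is_i^2\Big]+d.\tag{A.10}$$

**An identity for $s_i^2$.** Let $\varrho_i=\nabla_{u_i}\log\bar h$. This is the conditional mean of row $i$ of $R$ given $(b,\mathcal F_k)$, so $\mathbb E\sum_i\|\varrho_i\|^2\lesssim1$.

The joint density of $(b,\omega_k,U_k,\mathcal T,W_k)$ is (A.8) times $f_k(U_k)$. Its logarithmic gradient in $u_i$ is $-e_i+g_i+\varrho_i$. Hold the record fixed and integrate by parts in $u_i$ along $w_i$. The Gaussian factor removes boundary terms, and we get

$$\mathbb E[1_{D_k}s_i^2]=\mathbb E[1_{D_k}s_ia_i]=\mathbb E\,1_{D_k}\big[\langle w_i,\nabla_{u_i}s_i\rangle+s_i\langle w_i,g_i+\varrho_i\rangle\big].$$

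Differentiating the posterior mean $s_i$ gives

$$\nabla_{u_i}s_i=\bar w_i+\operatorname{Cov}(a_i,z_iw_i+\varrho_i).$$

Since $g_i$ is $\mathcal F_k$-measurable, we also have

$$s_i\langle\bar w_i,g_i\rangle=\mathbb E[a_i\langle w_i,g_i\rangle\mid\mathcal F_k]-\operatorname{Cov}(a_i,\langle w_i,g_i\rangle).$$

Define the $\mathcal F_k$-measurable vectors $v_i=z_i\bar w_i-g_i$. Combining the three displays gives

$$\begin{aligned}\mathbb E[1_{D_k}s_i^2]=\mathbb E\,1_{D_k}\big[&\|\bar w_i\|^2+\operatorname{Cov}(a_i,\langle v_i,w_i\rangle)+a_i\langle w_i,g_i\rangle\\&+\operatorname{Cov}(a_i,\langle\bar w_i,\varrho_i\rangle)+s_i\langle w_i,\varrho_i\rangle\big].\end{aligned}\tag{A.11}$$

We now sum over $i$.

- The first term gives $\|X_k\mathbb E[b\mid\mathcal F_k]\|_F^2\lesssim\nu\rho_k^2$.
- The third gives $\mathbb E[\sum_ia_i\langle w_i,e_i'\rangle\mid\mathcal G_\tau]$. The inner summands are uncorrelated and centered, so the $L^2$ norm is at most $C\sqrt\nu$.
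- The last two contribute $\lesssim\sqrt\nu$, by Cauchy–Schwarz, (A.3) and $\mathbb Ea_i^4\le C$.

**The second term.** We show that

$$\mathbb E\sum_i\operatorname{Var}\langle v_i,w_i\rangle\lesssim\nu M^{-3}.\tag{A.12}$$

Let $V$ have rows $v_i$. By (A.4) and Jensen's inequality for $\Gamma_k=\mathbb E[E_k'\mid\mathcal G_\tau]$,

$$\mathbb E\|V\|_F^2\lesssim L+\nu,\qquad\mathbb E\|V\|^2\lesssim\nu,\qquad\mathbb E\langle v_i,w_i\rangle^4\lesssim1.$$

The last bound uses (A.3) and $\langle g_i,w_i\rangle=\mathbb E[\langle e_i',w_i\rangle\mid\mathcal G_\tau]$.

Call a row heavy if $\|v_i\|^2>\ell:=\nu/(dM^6)$, and light otherwise. By (A.1), the expected number of heavy rows is $\lesssim(L+\nu)/\ell\le\nu M^{-6}$. Cauchy–Schwarz and the fourth-moment bound show that they contribute $\lesssim\nu M^{-3}$ to (A.12).

For the light rows, note that $\langle v_i,w_i\rangle=\langle x_iv_i^\top,b\rangle$. Using (A.2),

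$$\sum_{i\text{ light}}\operatorname{Var}\langle v_i,w_i\rangle\le\|\mathcal C_k\|_F\Big(\sum_{i,j\text{ light}}\langle x_i,x_j\rangle^2\langle v_i,v_j\rangle^2\Big)^{1/2}\lesssim\|\mathcal C_k\|_F\big(d^2\nu\ell^2+d\nu\ell\|V\|^2\big)^{1/2}.$$

By (A.5), the expectation is $\lesssim d\ell+\sqrt{d\nu\ell}\le2\nu M^{-3}$. This proves (A.12).

Since $\mathbb E\sum_ia_i^2\le C\nu$, the second term of (A.11) contributes $\lesssim\nu M^{-3/2}$. Both $d$ and $\sqrt\nu$ are at most $\nu M^{-3/2}$. Thus (A.10) becomes

$$\mathbb E[1_{D_k}\iota_k(\tau)]\lesssim\nu\,\mathbb E[1_{D_k}\rho_k^2]+\nu M^{-3/2}.\tag{A.13}$$

### A.5 Step 4: Proof of Theorem 4

Sum (A.13) over $k$, and apply (A.9) and Lemma A.1(c). This gives $\eta\nu\,\mathbb P(D)\lesssim\nu\eta^{3/2}+\nu M^{-1/2}+1$. Hence

$$\mathbb P(D)\lesssim\eta^{1/2}.$$

Let $\hat b=\hat B/\|\hat B\|_F$, with $\hat b=0$ if $\hat B=0$. Outside $D$, the record contains the whole board, so $\hat b$ is determined by $\mathcal F_1$ and $E_1'$. The law of $E_1'$ given $\mathcal G_\tau$ depends only on $(U_1,\Pi_\tau)$. Revealing $E_1'$ therefore does not change the posterior of $b$. By (A.9) and (A.5),

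$$\mathbb E[1_{D^c}\langle\hat b,b\rangle^2]\le\mathbb E\rho_1^2+\mathbb E\|\mathcal C_1\|_F\lesssim\eta^{3/2}.$$

We have $\|\hat B-B^*\|_F^2\ge\alpha^2(1-\langle\hat b,b\rangle^2)$. By Markov's inequality, the error is below $0.9\alpha$ with probability $\lesssim\eta^{1/2}$.

It remains to enforce Assumption 2. If (4) gives some machine more than $\epsilon n$ outliers, set $C^*=0$ instead. By a Chernoff bound, this has probability at most $me^{-\epsilon n/6}=O(1/d)$, since $\epsilon n\ge d/\Theta\ge\sqrt d$. The event (A.2) also fails with probability $O(1/d)$.

Altogether, the error is below $0.9\alpha$ with probability at most

$$\Theta^CM^{-1/8}\le2\,\Theta^{\,C-1/(112c)}.$$

Since $\Theta\ge2$, this is at most $0.1$ when $c$ is small enough. The bound holds on average over $b$, so it holds for some $b$. ∎

### A.6 Proofs of Proposition 3 and Corollary 5

*Proof of Proposition 3.* We follow Gao (2020). Let $\hat B$ minimize, over matrices of rank at most $r$,

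$$\mathcal D(B)=\sup_{\operatorname{rank}A\le2r}\frac1N\#\{i:x_i^\top A(y_i-B^\top x_i)>0\}.$$

These events are defined by polynomials of degree four in $6rd$ parameters. Their VC dimension is therefore $O(rd)$ (Warren, 1968). With probability at least $0.95$, all the frequencies are within $\Delta=C\sqrt{rd/N}+\epsilon$ of their probabilities in the uncorrupted model. Hence $\mathcal D(\hat B)\le\mathcal D(B^*)\le\frac12+\Delta$.

Take $A=B^*-\hat B$ and suppose that it is nonzero. The probability of the corresponding event is $\mathbb P(\sigma g<\|A^\top x\|)$, where $g\sim N(0,1)$ is independent of $x$. By the Paley–Zygmund inequality, this is at least $\frac12+c'\min\{1,\|A\|_F/\sigma\}$ for an absolute $c'>0$. Thus $\|A\|_F\le C\sigma\Delta$.

For the protocol, clip the entries of $X$ and $Y/\sigma$ at $N^4$ and send them on a grid of mesh $N^{-C}$. Machine 1 redraws each entry uniformly in its cell. On the clipping box, the log-density of the clean sample is $N^{O(1)}$-Lipschitz. For large $C$, the procedure therefore changes the law of the clean sample by $O(1/N)$ in total variation. Corruption still affects at most $\epsilon N$ rows, so the preceding argument applies. ∎

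*Proof of Corollary 5.* For $L=\lfloor d^{3-3\gamma}\rfloor$, we have $\Lambda\ge d^\gamma/2$ and so $\Lambda^c\ge d^{2a}/2$. Also $d^a\le N/(rd)\le2d^a$. For large $d$, Theorem 4 gives (ii). Proposition 3 gives (i), because $Nd\log N=O(d^{3-\gamma+a}\log d)$ and $a<\gamma$. Dividing $L$ by $md^2\operatorname{polylog}d$ gives the bound on rounds. ∎

## B Technical Lemmas

**Lemma B.1** (Gaussian pinning; Eldan, 2020; El Alaoui & Montanari, 2022). *Let $\|b\|_F\le1$, and let $\Xi$ be standard Gaussian and independent of $(b,\mathcal S)$. Let $\mathcal C_\lambda$ be the covariance of $b$ given $\mathcal S$ and $\sqrt\lambda\,b+\Xi$. Then*

$$\frac d{d\lambda}\mathbb E\operatorname{tr}\mathcal C_\lambda=-\mathbb E\|\mathcal C_\lambda\|_F^2.$$

*Since $\mathbb E\operatorname{tr}\mathcal C_0\le1$, some $\lambda\in[0,\nu]$ has $\mathbb E\|\mathcal C_\lambda\|_F^2\le1/\nu$.*

**Lemma B.2.** *Let $A_1,\dots,A_M$ be the terminal values of $d\times d$ matrix martingales in one filtration. Suppose they start at zero and at most one moves at each step. Then*

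$$\mathbb E\Big\|\sum_kA_k\Big\|_4^4\le CM\sum_k\mathbb E\|A_k\|_4^4.$$

*Proof.* We use the noncommutative Burkholder–Gundy inequality (Pisier & Xu, 1997) with exponent four. For a matrix martingale with increments $\Delta_t$ and $A=\sum_t\Delta_t$, it states that $\mathbb E\|A\|_4^4$ is within absolute constant factors of

$$\mathbb E\Big\|\sum_t\Delta_t\Delta_t^\top\Big\|_F^2+\mathbb E\Big\|\sum_t\Delta_t^\top\Delta_t\Big\|_F^2.$$

By hypothesis, both square functions of $\sum_kA_k$ are the sums over $k$ of those of $A_k$. Apply the upper bound to the sum, then Cauchy–Schwarz over $k$, then the lower bound to each $A_k$. ∎

**Lemma B.3.** *Assume (A.1) and (A.2). Define a norm on $d\times d$ matrices and a convex body in $\mathbb R^{I_k}$ by*

$$\|A\|_\star=\min_{A=A'+A''}\Big(\frac{\|A'\|}{\sqrt d}+\frac{\|A''\|_F}{\sqrt\nu}\Big),\qquad\mathcal K=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|^2\le\eta\nu\}.$$

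*Then $\Upsilon_k=\sup_{\xi\in\mathcal K}\|X_k^\top\operatorname{diag}(\xi)E_k'\|_\star$ satisfies $\mathbb E\Upsilon_k^4\lesssim(\eta\nu)^2$.*

*Proof.* For $\xi\in\mathcal K$, the vector $(\xi_i^2)$ is a convex combination of indicators of sets of size at most $\lceil\eta\nu\rceil$. By (A.2), $\kappa:=\sup_{\mathcal K}\|\operatorname{diag}(\xi)X_k\|$ satisfies $\kappa^2\lesssim d+\eta\nu\lesssim\eta\nu$.

Fix $\xi$. The variable $\|X_k^\top\operatorname{diag}(\xi)E_k'\|_\star$ has mean at most $2\kappa$, as is seen by taking $A''=0$. It is $(\kappa/\sqrt\nu)$-Lipschitz in $E_k'$, as is seen by taking $A'=0$.

The body $\mathcal K$ has a $1/2$-net of size at most $5^\nu$ in its own norm, and $\Upsilon_k$ is at most twice the maximum over this net. Gaussian concentration and a union bound give $\mathbb E\Upsilon_k^4\le C\kappa^4$. ∎

**Lemma B.4.** *Let $b=Q/\sqrt r$ have density $f$ relative to the prior of Section 3, where $f$ is positive and continuously differentiable on $\mathbb R^{d\times d}$. Put $G=\nabla\log f(b)$ and $\phi=\mathbb E\Phi(G)$. Then*

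$$\|\mathbb Eb\|_F^2\le C\Big(\frac rd\,\phi^{1/2}+\phi^{3/4}\Big).$$

*Proof.* Define

$$P=Q^\top Q,\qquad\bar Q=\mathbb EQ,\qquad K=b^\top G-G^\top b,\qquad K'=Gb^\top-bG^\top.$$

The matrices $K$ and $K'$ have rank at most $2r$, and $\mathbb E\|K\|_4^4+\mathbb E\|K'\|_4^4\le16rd^4\phi$.

For $i<j$, let $\Omega_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. The prior is invariant under $Q\mapsto e^{t\Omega_{ij}}Q$ and under $Q\mapsto Qe^{t\Omega_{ij}}$. Differentiating at $t=0$ gives

$$\mathbb E[\Omega_{ij}Q+K'_{ij}Q]=0,\qquad\mathbb E[P\Omega_{ij}-\Omega_{ij}P+K_{ij}P]=0.$$

Multiply the first identity on the left, and the second on the right, by $\Omega_{ij}^\top$. Sum over $i<j$, using $\sum\Omega_{ij}\Omega_{ij}^\top=(d-1)I$ and $\sum\Omega_{ij}P\Omega_{ij}^\top=rI-P$. The result is

$$(d-1)\bar Q=\mathbb E[K'Q],\qquad d\,\mathbb EP=rI+\mathbb E[PK].\tag{B.1}$$

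The first identity implies $\|\bar Q\|_4^4\le Cr\phi$. Put $s^2=\mathbb E\|\bar QP\|_F^2$. By the second identity and Hölder's inequality,

$$s^2=\frac rd\|\bar Q\|_F^2+\frac1d\,\mathbb E\operatorname{tr}(\bar QP\,K\bar Q^\top)\le\frac rd\|\bar Q\|_F^2+Cs\sqrt{r\phi}.$$

Hence $s^2\le2(r/d)\|\bar Q\|_F^2+Cr\phi$.

Next, $\|\bar QQ^\top\|_F=\|\bar QP\|_F$ and $\|K'\|_F^2\le\sqrt{2r}\,\|K'\|_4^2$. The first identity in (B.1) therefore gives

$$\|\bar Q\|_F^2=\frac{\mathbb E\langle\bar QQ^\top,K'\rangle}{d-1}\le Cs\,r^{1/2}\phi^{1/4}.$$

With $\rho^2=\|\bar Q\|_F^2/r=\|\mathbb Eb\|_F^2$, the last two bounds combine to

$$\rho^4\le C\phi^{1/2}\Big(\frac rd\rho^2+\phi\Big).$$

Solving this quadratic inequality in $\rho^2$ proves the lemma. ∎
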